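\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{assume}[prop]{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\indi}{\mathbb{I}}
\newcommand{\KL}[2]{\mathrm{KL}\big(#1\,\|\,#2\big)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\circuit}{\mathcal{C}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title[Correcting Score Errors at the End of the Generative Process]{Correcting Score Errors at the End of the Generative Process: Efficient vs Unrestricted Samplers}
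\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The damage that an inexact score does to a diffusion model depends on when the error occurs. Cao, Chen, Luo and Zhou showed, for strongly log-concave data, that a large diffusion coefficient suppresses early errors exponentially, while errors at the end of the generative process are better handled by the ODE. We ask how far \emph{any} generative process can suppress such late errors. In dimension $d$, let the score error have total loss $\eps^2$, of which at most $d^{-B}$ lies outside a final window of length $d^{-\alpha}$; here $\alpha<1/4$ and $B$ are arbitrary constants. We judge the output leniently, by the KL divergence after a fixed amount of noise has been added to both the samples and the data. With unlimited computation the late error can be removed, and the divergence is at most $d^{-B}$. We prove that, under the randomized exponential time hypothesis, no polynomial-time sampler guarantees divergence $(1-\eta)\eps^2$ for any $\eta>0$. Thus the Girsanov bound of the plain reverse SDE is optimal among efficient samplers, including its constant. Assuming only $\mathsf{NP}\neq\mathsf{RP}$, we also show that the default training loss gives no dimension-free guarantee for any efficient sampler, although it gives one for an inefficient sampler. The proof uses data whose noised version is a zero-knowledge proof that a circuit is satisfiable.
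\end{abstract}

\maketitle

\section{Introduction}

Diffusion models \cite{sohl,ho,song} are now a standard tool for generating images and other high-dimensional data. They work in two stages. First, the data are corrupted by an Ornstein--Uhlenbeck process, and a network learns the score of the corrupted data at each noise level. Second, a \emph{generative process} uses the learned score to turn noise into samples. The second stage has a free diffusion coefficient $h$. The choice $h=0$ is the probability flow ODE, and $h=1$ is the usual reverse SDE.

When the score is inexact, the choice of $h$ matters. Cao, Chen, Luo and Zhou \cite{cao} found that the better choice depends on how the error is distributed in time. They consider strongly log-concave data and work to leading order in the error. An error that occurs before the end of the generative process is then suppressed exponentially as $h\to\infty$ \cite[Prop.~3.4]{cao}. An error confined to a final window of length $a$ favors the ODE. If its spatial shape is fixed, it contributes order $a$ to the score-matching loss but only order $a^2$ to the KL error of the ODE \cite[Prop.~3.5]{cao}. This led them to propose training weights that neglect the data end in favor of the noise end \cite[\S 3.7]{cao}.

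The gain for late errors is far weaker than the one for early errors, and its constant depends on derivatives of the error. Yet there is reason to hope for more. The exact score at any one noise level determines the data distribution, so the scores in the final window are redundant. A better generative process might reconstruct what it needs from the accurate scores outside the window. This suggests the question: {\bf how much of a late score error can be removed by changing the generative process?}

Some leniency is needed to make the question meaningful, since approximate scores outside the window say little about the finest details of the data. We therefore add a fixed amount of noise to both the samples and the data before comparing them. In this metric, we show that all of the late error can be removed in principle, and that in the worst case no constant fraction of it can be removed in polynomial time.

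\subsection*{Related works}
Schaeffer, Rosa and Valle \cite{schaeffer} extend the comparison of \cite{cao} to time-dependent $h$ and finite errors. Chen and Vanden-Eijnden \cite{chenve} study the coefficient that minimizes the path-space divergence. Both works stay within the family of samplers indexed by $h$. Giapitzakis, Moitra, Risteski and Rohatgi \cite{gmrr} show that a Poincar\'e inequality limits the accumulation of early errors. They also give an inefficient projection estimator with a better bound, and ask whether there is a computational--statistical gap. The gap proved here concerns late errors and general data, so it does not settle their question.

Kingma and Gao \cite{kg} showed that a loss with a monotone weight is an evidence lower bound for noised data. Their bound concerns the intermediate states of the reverse SDE, whereas we ask for the same bound on the noised \emph{output} of a sampler. Daras, Dimakis and Daskalakis \cite{daras} use a consistency loss to recover low-noise scores from high-noise ones. Our result is a worst-case limit on every polynomial-time procedure that tries to do this from the model alone.

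Existing lower bounds address other tasks. Posterior sampling \cite{gupta} and score estimation \cite{mjsong} are cryptographically hard. Sampling from accurate scores requires $\wt\Omega(\sqrt d)$ queries \cite{xp}. Under conjectured information--computation gaps, Montanari and Vu \cite{mv} construct nearly optimal efficient drifts for which the diffusion sampler fails, on targets that are easy to sample by other means. To our knowledge, no earlier result rules out the efficient correction of late errors in a smoothed metric, or identifies the best constant among efficient samplers.

\subsection*{Our approach}
It is easy to hide the solution of a hard problem in fine details of the data. That alone gives no lower bound here, because a sampler can make up those details and the added noise will conceal the forgery. We need data with two properties that seem to conflict. A very small amount of noise must hide \emph{which} solution a sample contains. A large amount of noise must still leave it visible \emph{that} the sample contains one.

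We obtain both from a randomized certificate of satisfiability. Its moments up to a high order can be computed without knowing a solution, and its validity is expressed by a nonnegative quartic polynomial. A data point contains many independent certificates at a tiny amplitude. The known moments give accurate scores outside the final window. The average of the quartic can be estimated through heavy noise, and so it exposes forgeries.

Several ingredients are borrowed. The certificate is a version of private circuits and of zero-knowledge proofs from multiparty computation \cite{isw,ikos}. Moment matching and Hermite estimators are standard in Gaussian deconvolution \cite{wy}. The sharp constant uses an amplification lemma of Paturi and Pudl\'ak \cite{pp}.

\subsection*{Main Contributions}
\begin{itemize}[leftmargin=1em]
\item We prove that, under the randomized exponential time hypothesis, no efficient sampler improves the Girsanov bound for late errors by \emph{any constant factor}; see Prop.~\ref{prop:main}. This holds for arbitrarily small total error, for windows of length $d^{-\alpha}$ with $\alpha<1/4$, and after any fixed amount of smoothing. An unrestricted sampler removes the same errors (Prop.~\ref{prop:unrestricted}). The underlying reduction is unconditional (Prop.~\ref{prop:reduction}).

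\smallskip
\item For a non-decreasing training weight $w$, the weighted loss controls the error at noise level $\tau$ with constant $1/w(\tau)$ if computation is free. We show that the best constant for efficient samplers is $1/w(0+)$; see Prop.~\ref{prop:weight}. It is infinite for the default weight and for the two alternatives tested in \cite{cao}.
\end{itemize}

\subsection*{Notation convention}
Time $t$ always runs in the forward direction, so the end of the generative process is $t=0$. For a law $\nu$ on $\Real^d$, $\nu_t$ is the law at time $t$ of the forward process started from $\nu$. The data law is $p=p_0$. The letter $Z$ denotes a standard Gaussian vector, and $o(1)$ refers to $d\to\infty$, uniformly over data and models.

\section{Background}

\subsection*{Score-based generative models}
As in \cite{cao}, the forward process is $\dd X_t=-\frac12X_t\,\dd t+\dd W_t$ with $\law(X_0)=p$. A \emph{score model} is a measurable field $s_t(x)$ that approximates $\nabla\log p_t(x)$. We take $t\in(0,\infty)$. A model trained up to time $T$ is extended by $s_t(x)=-x$, so that the initialization error becomes part of the score error.

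It is convenient to use the signal-to-noise ratio $r=r(t):=(e^t-1)^{-1}$. The variable $e^{-t/2}X_t/(1-e^{-t})$ has the same law as $Y_r:=rX_0+W_r$. We describe a score model by its \emph{denoiser} $D_r$, defined through
\begin{equation}\label{eq:denoiser}
s_t(x)=\frac{e^{-t/2}D_{r(t)}(y)-x}{1-e^{-t}},\qquad y=\frac{e^{-t/2}x}{1-e^{-t}}.
\end{equation}
By Tweedie's formula, the exact score corresponds to $D^p_r(y):=\ee[X_0\mid Y_r=y]$.

\subsection*{Training of score functions}
For a weight $w\ge0$, the excess score-matching loss is
\begin{equation}\label{eq:loss}
J_w(p,D):=\frac12\int_0^\infty w(t)\,\ee\big|s_t(X_t)-\nabla\log p_t(X_t)\big|^2\dd t
=\frac12\int_0^\infty w(t(r))\,\ee\big|D_r(Y_r)-D^p_r(Y_r)\big|^2\dd r.
\end{equation}
The two forms agree because $|r'(t)|=e^{-t}(1-e^{-t})^{-2}$. We write $J$ for the total loss, with $w\equiv1$. We write $J_{\ge a}$ for the loss outside the final window, with $w=\indi_{t\ge a}$.

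\subsection*{Source of errors}
By Girsanov's theorem, the output of the continuous-time reverse SDE is within KL divergence $J$ of the data \cite{songml,chen}. If the model is the exact score of another law, there is an identity. For compactly supported $p$ and $\pi$, the mismatched estimation formula \cite{verdu} states that
\begin{equation}\label{eq:verdu}
\KL{p_t}{\pi_t}=J_{\ge t}(p,D^\pi),\qquad t>0.
\end{equation}
It follows from Girsanov's theorem, because $Y_r$ is a sufficient statistic for $X_0$ given the path up to $r$.

\section{Analysis of late errors}

\subsection{Set-up and assumptions}

\begin{assume}\label{assume}
The data law $p$ is supported on the cube $[-1,1]^d$, and the denoiser $D_r$ takes values in this cube.
\end{assume}

The second condition loses nothing, since clipping a denoiser can only reduce its error. We call a pair $(p,D)$ an \emph{instance}. A family of models is \emph{regular} if it has the following properties, for one fixed polynomial. Each $D_r$ is $\mathrm{poly}(d)$-Lipschitz, uniformly in $r$. The score is computed by a program of length $\mathrm{poly}(d)$, in time polynomial in $d$ and in the number of input and output bits.

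A \emph{sampler} maps a model to a law $\pi$ on $\Real^d$. It is \emph{efficient} if it is a randomized algorithm that receives $d$ and the program of the model, and runs in time polynomial in $d$ and the program length. It may evaluate the score at any rational point to any precision, and pays only for the bits written and read. This covers all discretizations with polynomially many steps of the ODE and of the SDEs, with any time-dependent $h$. It also covers correctors, particle methods, and distillation or fine-tuning that uses only the model.

We fix a noise level $\tau>0$, which may be large, and measure the error by $\KL{p_\tau}{\pi_\tau}$ or $\TV(p_\tau,\pi_\tau)$. By data processing, a lower bound at level $\tau$ also holds at all smaller levels. In particular it holds for the divergence $\KL{p}{\pi}$ used in \cite{cao}.

We use two standard complexity assumptions. The weaker one is $\mathsf{NP}\ne\mathsf{RP}$. The stronger one is the randomized form of the exponential time hypothesis \cite{ip}, abbreviated rETH: for some $c>0$, no bounded-error randomized algorithm decides $3$-SAT on $n$ variables in time $O(2^{cn})$.

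\subsection{What the reverse SDE achieves}

The following benchmark is a variant of known discretization bounds \cite{chen,benton}. As is customary for such bounds, it ignores rounding errors.

\begin{prop}\label{prop:sde}
Under Assumption~\ref{assume}, Euler discretizations of the reverse SDE with polynomially many steps achieve the following.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Running through the final window gives $\KL{p_\tau}{\pi_\tau}\le(1+o(1))J+o(1)$.
\item If $a=d^{-\alpha}$ with $\alpha>1/2$, stopping at time $a$ gives $\TV(p_\tau,\pi_\tau)\le\sqrt{J_{\ge a}/2}+o(1)$.
\end{enumerate}
\end{prop}

See Appx.~\ref{app:sde} for the proof. By part (ii), a very short window can simply be skipped. For $a\gg d^{-1/2}$ this fails, because the noise left in the sample can be detected across the $d$ coordinates.

\subsection{Late errors can be removed with unlimited computation}

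\begin{prop}\label{prop:unrestricted}
Let $w$ be non-decreasing. For every model $D$ there is a law $\pi$ on the cube, depending only on $D$ and $w$, such that every law $p$ on the cube satisfies
\[
w(t)\,\KL{p_t}{\pi_t}\le J_w(p,D)\qquad\text{for all }t>0.
\]
In particular, the weight $w=\indi_{t\ge a}$ gives $\KL{p_\tau}{\pi_\tau}\le J_{\ge a}$ for all $\tau\ge a$.
\end{prop}

The law $\pi$ minimizes $\nu\mapsto J_w(\nu,D)$, which is the objective of Fisher-divergence distillation \cite{sid}. The proof in Appx.~\ref{app:unrestricted} is the classical Pythagorean argument for information projections \cite{csiszar}, and we claim no novelty for the method. The proposition shows that the model contains enough information to remove any late error.

\subsection{Late errors cannot be reduced in polynomial time}

This is our main result.

\begin{prop}\label{prop:main}
Fix $\tau>0$, $\alpha\in(0,1/4)$, $\eta\in(0,1)$, $\eps>0$ and an integer $B\ge1$. Put $a=d^{-\alpha}$, and consider any efficient sampler.
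\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Under rETH, for infinitely many $d$ there is an instance with
\[
J\le\eps^2,\qquad J_{\ge a}\le d^{-B},\qquad \KL{p_\tau}{\pi_\tau}\ge(1-\eta)\,\eps^2.
\]
\item If $\mathsf{NP}\neq\mathsf{RP}$, for infinitely many $d$ there is an instance with
\[
J\le d^{\eta},\qquad J_{\ge a}\le d^{-B},\qquad \TV(p_\tau,\pi_\tau)\ge1-d^{-B}.
\]
\end{enumerate}
In both parts, the instances satisfy Assumption~\ref{assume} and the models are regular.
\end{prop}

See Appx.~\ref{app:main} for the proof. The sampler may depend on all the fixed parameters, so it knows where the error is and how large it is. On the instances in (i), the reverse SDE has error at most $\eps^2+o(1)$, and the unrestricted sampler has error at most $d^{-B}$.

For a late error of fixed shape, \cite[Prop.~3.5]{cao} gives a ratio $\mathrm{KL}/J$ of order $a$ for the ODE. Part (i) shows that no such gain holds uniformly over data and errors. This remains so if the ODE is replaced by any efficient algorithm, the metric is smoothed, and the factor $a$ is weakened to $1-\eta$.

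The hard data can also be given smooth densities that satisfy the standing assumption \cite[Assumption~3.1]{cao}; see Appx.~\ref{app:smooth}. They are not log-concave.

\subsection{A reduction from circuit satisfiability}

Both parts of Prop.~\ref{prop:main} follow from one construction, which needs no complexity assumption. Our circuits consist of NAND gates. A circuit has $n\ge1$ inputs and $m$ wires, counting one wire for each input and each gate.

\begin{prop}\label{prop:reduction}
Fix $\tau,\alpha,\eta,B$ as above. Let $\circuit$ be a circuit with $m$ sufficiently large, and let $\theta\in(0,1]$ be a rational number with $O(\log m)$ bits. From $(\circuit,\theta)$ one can construct, in polynomial time, a regular model $D$ in a dimension $d=m^{O(1)}$ with $m\le d^\eta$, and a polynomial-time map $\dec:\Real^d\to\{0,1\}^n$. If $\circuit$ is satisfiable, there are a data law $p$ and a set $A\subset\Real^d$ with the following properties.
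\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Assumption~\ref{assume} holds, $J\le\theta n\ln2+d^{-B}$, and $J_{\ge a}\le d^{-B}$ for $a=d^{-\alpha}$.
\item We have $p_\tau(A)\ge\theta(1-4^{-m})$, while every law $\pi$ on $\Real^d$ satisfies
\[
\pi_\tau(A)\le\pp_{x\sim\pi}\big(\circuit(\dec(x))=1\big)+4^{-m}.
\]
\end{enumerate}
\end{prop}

The proof is in Appx.~\ref{app:reduction}. The loss $\theta n\ln2$ is the price the model pays for guessing $n$ bits uniformly, on a part of the data that has mass $\theta$. A sampler with noticeably smaller error must guess a satisfying input exponentially better than at random.

The exponent $1/4$ comes from the quartic test. A fourth moment at amplitude $\delta$ can be seen through unit noise once there are about $\delta^{-8}$ copies. Thus the dimension is about $\delta^{-8}$, while the window has length about $\delta^2$.

\subsection{An application: the effect of the training weight}

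\begin{prop}\label{prop:weight}
Fix $\tau>0$ and an efficient sampler.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Assume rETH, and let $w$ be bounded and non-decreasing. Suppose that for a constant $\Gamma$ and all large $d$, every instance satisfies $\KL{p_\tau}{\pi_\tau}\le\Gamma J_w+o(1)$. Then $\Gamma\,w(0+)\ge1$.
\item Assume $\mathsf{NP}\ne\mathsf{RP}$, and let $w(t)\le C\min\{t^\kappa,1\}$ with $\kappa>0$. For every $\alpha'<\kappa/4$ and infinitely many $d$, there is an instance with $J_w\le d^{-\alpha'}$ and $\TV(p_\tau,\pi_\tau)\ge1-1/d$.
\end{enumerate}
\end{prop}

See Appx.~\ref{app:weight} for the proof. Part (i) is sharp: if $w(0+)>0$, then $J\le J_w/w(0+)$, so the reverse SDE achieves every $\Gamma>1/w(0+)$. The unrestricted sampler achieves $\Gamma=1/w(\tau)$.

In our clock, and up to bounded factors, the default and the data-driven weights of \cite{cao} are $1-e^{-t}$. The noise-driven weight is $(1-e^{-t})^{3/2}$. For each of them, a small loss guarantees a small smoothed error for the unrestricted sampler, in every dimension. An efficient sampler can fail completely at loss $d^{-1/4+\eta}$ for the first two weights, and at loss $d^{-3/8+\eta}$ for the third. Conversely, Prop.~\ref{prop:sde}(ii) and the inequality $J_{\ge a}\le J_w/w(a)$ show that losses $d^{-1/2-\eta}$ and $d^{-3/4-\eta}$, respectively, suffice in total variation. These are worst-case statements, and they do not conflict with the experiments in \cite{cao}.

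\section{Summary and outlook}

We have studied how far a generative process can suppress a score error near the data end. In a smoothed metric, such an error is no obstacle to an unrestricted sampler. Under rETH, however, the plain reverse SDE already has the best worst-case KL guarantee among efficient samplers.

Several questions remain. (1) Windows of length $d^{-\alpha}$ can be skipped when $\alpha>1/2$ and cannot be corrected when $\alpha<1/4$. We do not know what happens in between. (2) Can late errors be removed efficiently when the data are strongly log-concave? (3) Our models are built adversarially, and we do not claim that training produces them. Which properties of a trained network, beyond the time profile of its loss, would allow efficient correction?

\appendix

\section{Proof of Prop.~\ref{prop:sde} and Prop.~\ref{prop:unrestricted}}

\subsection{Proof of Prop.~\ref{prop:sde}}\label{app:sde}

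In its own filtration, $Y$ solves $\dd Y_r=D^p_r(Y_r)\,\dd r+\dd\wt W_r$ for a Brownian motion $\wt W$, and $D^p_r(Y_r)$ is a martingale with values in the cube. This is the reverse SDE in the variable $r$.

Let $\Delta=d^{-2}$. Draw $r_0$ uniformly from $[0,\Delta]$ and put $r_j=r_0+j\Delta$. Let $\wh Y$ start at $0$ and have unit diffusion coefficient, with drift $0$ on $[0,r_0)$ and drift $D_{r_j}(\wh Y_{r_j})$ on $[r_j,r_{j+1})$. For $r\in[r_j,r_{j+1})$, the martingale property gives
\[
\ee|D^p_r(Y_r)-D_{r_j}(Y_{r_j})|^2\le \ee|D^p_{r_{j+1}}(Y_{r_{j+1}})|^2-\ee|D^p_{r_j}(Y_{r_j})|^2+\ee|(D^p_{r_j}-D_{r_j})(Y_{r_j})|^2 .
\]
Integrate over $r\le R$. The differences telescope and contribute at most $\Delta d$. The interval $[0,r_0)$ contributes at most $\Delta d$ as well. We apply Girsanov's theorem for each $r_0$, and then average over $r_0$ using the convexity of the KL divergence. This yields
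\begin{equation}\label{eq:euler}
\KL{\law(Y_R)}{\law(\wh Y_R)}\le\frac12\int_0^R\ee|(D_r-D^p_r)(Y_r)|^2\,\dd r+\frac1d .
\end{equation}

(i) Take $R=d^2$ and output $\wh Y_R/R$. Let $\wt p=\law(Y_R/R)=p*\mathcal N(0,I/R)$. By \eqref{eq:euler}, $\KL{\wt p_\tau}{\pi_\tau}\le J+1/d$. Comparing Gaussian kernels gives $\wt p_\tau\ge\lambda p_\tau$, with $\lambda=(1+r(\tau)/R)^{-d/2}=1-o(1)$. Write $\wt p_\tau=\lambda p_\tau+(1-\lambda)\nu$. With $H$ the binary entropy, we have
\[
\lambda\KL{p_\tau}{\pi_\tau}+(1-\lambda)\KL{\nu}{\pi_\tau}\le\KL{\wt p_\tau}{\pi_\tau}+H(\lambda),
\]
because $p_\tau\le\wt p_\tau/\lambda$ and $\nu\le\wt p_\tau/(1-\lambda)$. The claim follows.

(ii) Take $R=r(a)$ and output $e^{a/2}(1-e^{-a})\wh Y_R$. By \eqref{eq:euler}, $\KL{p_{a+\tau}}{\pi_\tau}\le J_{\ge a}+1/d$. Given $X_0$ in the cube, the Gaussian laws of $X_\tau$ and $X_{\tau+a}$ have KL divergence $O(a^2d)$, which is $o(1)$. Pinsker's inequality and the triangle inequality finish the proof.\qed

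\subsection{Proof of Prop.~\ref{prop:unrestricted}}\label{app:unrestricted}

The laws on the cube form a weakly compact set. If $\nu^{(j)}\to\nu$ weakly, the densities of $Y_r$ and the exact denoisers converge pointwise. By Fatou's lemma, $\nu\mapsto J_w(\nu,D)$ is lower semicontinuous. Let $\pi$ be a minimizer.

We may assume $J_w(p,D)<\infty$. For $\lambda\in(0,1)$, let $\nu=(1-\lambda)\pi+\lambda p$. Draw $X_0\sim\nu$ by first choosing a component $\iota\in\{\pi,p\}$. Then $D^\nu_r(Y_r)=\ee[D^\iota_r(Y_r)\mid Y_r]$. With all denoisers evaluated at $Y_r$, it follows that
\[
\ee|D_r-D_r^\iota|^2=\ee|D_r-D_r^\nu|^2+\ee|D_r^\nu-D_r^\iota|^2 .
\]
Integrating against $w$ and using the minimality of $\pi$, we obtain
\[
(1-\lambda)J_w(\pi,D)+\lambda J_w(p,D)\ge J_w(\nu,D)+\lambda J_w(p,D^\nu)\ge J_w(\pi,D)+\lambda J_w(p,D^\nu).
\]
Hence $J_w(p,D^\nu)\le J_w(p,D)$. As $\lambda\to0$, Fatou's lemma gives $J_w(p,D^\pi)\le J_w(p,D)$. Finally, $w(t)J_{\ge t}(p,D^\pi)\le J_w(p,D^\pi)$ because $w$ is non-decreasing, and \eqref{eq:verdu} completes the proof.\qed

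\section{Preliminary results}

We need three lemmas. In the first two, $k\ge1$ is a fixed integer, and constants and polynomial bounds may depend on it.

\begin{lemma}[Certificates with known moments]\label{lem:cert}
From a circuit $\circuit$ with $m$ wires one can compute, in polynomial time, integers $k+1\le V\le q=O(m)$ and a polynomial $F\ge0$ on $\Real^q$ of degree four, with coefficients $O(q)$. Call the zeros of $F$ in $\{0,1\}^q$ \emph{certificates}. Then the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every certificate has exactly $V$ ones, and a satisfying input of $\circuit$ can be computed from it in polynomial time.
\item If $F(x)\le\gamma:=(8q)^{-2}$, the point of $\{0,1\}^q$ nearest to $x$ is a certificate. Moreover, $(1+|x|^2)^2\le O(q^2)\,(1+F(x))$ for all $x$.
\item For each satisfying input $z$ there is a law $\mu_z$ on certificates. It is uniform on a list, possibly with repetitions, that is computable from $(\circuit,z)$ in polynomial time.
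\item The moments of $\mu_z$ of order at most $k$ do not depend on $z$. They are computable from $\circuit$ alone in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Local equations.} Give each wire $i$ a value $z_i\in\FF_2$. The values describe an accepting computation if and only if they satisfy a system of at most $m$ equations of the form
\[
e:\qquad c_e\,z_iz_j+z_l+1=0 .
\]
A gate with input wires $i,j$ and output wire $l$ has $c_e=1$. The condition on the output wire has $c_e=0$ and $i=j=l$.

Put $\ell=2k+1$. Each wire $i$ gets $\ell$ binary variables $\rho_{i,1},\dots,\rho_{i,\ell}$, called \emph{shares}. Each equation $e$ gets $\ell^2$ \emph{nodes} $(e,u,v)$, with $1\le u,v\le\ell$. Each edge of the complete graph on these $\ell^2$ nodes gets a binary variable, called a \emph{label}. The node $(e,u,v)$ \emph{sees} the shares $\rho_{i,u},\rho_{j,v},\rho_{l,u}$ and the labels of its incident edges. Its local equation over $\FF_2$ is
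\begin{equation}\label{eq:local}
\text{sum of the incident labels}=c_e\,\rho_{i,u}\rho_{j,v}+\indi_{v=1}\,\rho_{l,u}+\indi_{u=v=1}.
\end{equation}
A \emph{view} of a node is an assignment to the variables it sees that satisfies \eqref{eq:local}. Two views of different nodes \emph{conflict} if they disagree on a common variable.

Let $V$ be the number of nodes and $q$ the total number of views. Index the coordinates of $\Real^q$ by the views $\omega$, and define
\[
F(x)=\sum_{\omega}(x_\omega^2-x_\omega)^2+\sum_{\text{nodes}}\Big(\sum_{\omega\text{ a view of the node}}x_\omega-1\Big)^2+\sum_{\omega,\omega'\text{ in conflict}}x_\omega^2x_{\omega'}^2 .
\]
A certificate is thus a choice of one view for each node, with no conflicts.

{\bf Proof of (i).} A certificate has $V$ ones. It assigns values to all labels, and to all shares of the wires that occur in some equation. Put $z_i=\sum_u\rho_{i,u}$, and set unused inputs to $0$. Sum \eqref{eq:local} over the nodes of $e$. Each label appears twice on the left, so $0=c_ez_iz_j+z_l+1$. Hence $z$ is an accepting computation.

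{\bf Proof of (ii).} Suppose $F(x)\le\gamma$. Then $|x_\omega||x_\omega-1|\le1/(8q)$, and one of the two factors is at least $1/2$. So $x_\omega$ is within $1/(4q)$ of $\{0,1\}$. After rounding, the sum over the views of a node is an integer within $1/4+1/8$ of $1$, and therefore equals $1$. Two conflicting views cannot both round to $1$, since $(3/4)^4>\gamma$. The last claim follows from $x_\omega^4\le4(x_\omega^2-x_\omega)^2+16$ and the Cauchy--Schwarz inequality.

{\bf Proof of (iii) and (iv).} Extend the satisfying input $z$ to all wires. Independently for each wire, choose its shares uniformly subject to $\sum_u\rho_{i,u}=z_i$. For each $e$, the right-hand sides of \eqref{eq:local} then sum to zero. On a connected graph, any vertex parities that sum to zero are realized by some edge labeling. Independently for each $e$, choose the labels uniformly among the solutions of \eqref{eq:local}. This gives a random certificate.

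Consider any set of at most $k$ nodes. Together they see at most $2k<\ell$ shares of each wire. The shares they see are therefore independent uniform bits, whatever $z$ is.

Now condition on all shares. Fix $e$, and let $S$ be the set of chosen nodes that belong to $e$. Take any labeling of the edges incident to $S$ that satisfies \eqref{eq:local} on $S$. The parities still required at the other nodes of $e$ sum to zero, and these nodes form a nonempty complete graph. So the labeling extends to a full solution. A linear image of the uniform law on an affine space is uniform on its range. Hence the labels seen by $S$ are uniform among the solutions of \eqref{eq:local} on $S$. This conditional law depends only on the shares seen by $S$.

The joint law of the chosen views can therefore be produced without $z$: draw the shares they see uniformly, and then draw their labels uniformly subject to their local equations. This involves $O(1)$ variables. Every moment of order at most $k$ is the probability of an event about at most $k$ views, and there are $O(q^k)$ such moments. This proves (iv) for the fully random certificate.

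It remains to shorten the list of outcomes. The construction uses $\ell-1$ random bits for each wire. For each equation it uses at most $\ell^4$ bits, which select a solution of the homogeneous system to be added to a particular solution. Any $k$ views depend on a fixed set of at most $k'=k(3\ell+\ell^4)$ of these $O(m)$ bits. We may thus use $k'$-wise independent bits without changing the moments of order at most $k$. To obtain them, evaluate a uniform polynomial of degree less than $k'$ at distinct points of a binary field of size $O(m)$, and keep one bit of each value. There are $O(m)^{k'}$ such polynomials. Let $\mu_z$ be the resulting law.
\end{proof}

\begin{lemma}[Denoising from moments]\label{lem:taylor}
Let $\xi$ be a random vector with $|\xi|^2\le q$, where $q\ge1$, and let $K(u)=\log\ee\,e^{u\cdot\xi}$. Let $Q$ be the Taylor polynomial of $K$ of degree $k$ at $0$, and let $\Pi$ be the projection onto the unit ball. Then $Q$ is determined by the moments of $\xi$ of order at most $k$, and for all $u$,
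\[
|K(u)-Q(\Pi u)|+|\nabla K(u)-(\nabla Q)(\Pi u)|\le C_k\,q^{(k+1)/2}\,|u|^k .
\]
\end{lemma}

\begin{proof}
For $j\ge1$, $\nabla^jK(u)$ is the $j$-th cumulant tensor of an exponential tilt of $\xi$. Cumulants are fixed polynomials in the moments. This gives the first claim, and shows that $\nabla^jK(u)$ has norm at most $C_jq^{j/2}$ as a multilinear form. For $|u|\le1$, the bound follows from Taylor's theorem. For $|u|>1$, each of the four terms is at most $C_kq^{k/2}|u|$ in norm.
\end{proof}

The last lemma is a form of the exponential amplification lemma of Paturi and Pudl\'ak \cite{pp}. We include their argument for completeness.

\begin{lemma}\label{lem:pp}
Let $0<\lambda<1$. Suppose that a randomized polynomial-time algorithm finds a satisfying input of every satisfiable circuit with $n$ inputs with probability at least $2^{-\lambda n}$. Then rETH is false.
\end{lemma}

\begin{proof}
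Call the algorithm $\mathcal A_1$. By induction on $j$, we construct polynomial-time algorithms $\mathcal A_j$ with success probability at least $8^{1-j}2^{-\lambda^jn}$.

Suppose $\mathcal A_1$ uses $R$ random bits on a satisfiable circuit $\circuit$. Put $n'=\lceil\lambda n\rceil+1$, and choose a uniformly random affine map $\Phi:\FF_2^{n'}\to\FF_2^R$. Its values are uniform and pairwise independent. The expected number of $u$ for which $\mathcal A_1$ succeeds with random bits $\Phi(u)$ is at least $2$. By Chebyshev's inequality, such a $u$ exists with probability at least $1/2$.

The circuit $u\mapsto\circuit(\mathcal A_1(\circuit;\Phi(u)))$ has $n'$ inputs and polynomial size. The algorithm $\mathcal A_{j+1}$ runs $\mathcal A_j$ on it to obtain $u$, and returns $\mathcal A_1(\circuit;\Phi(u))$. It succeeds with probability at least $\frac12\,8^{1-j}2^{-\lambda^j(\lambda n+2)}\ge8^{-j}2^{-\lambda^{j+1}n}$.

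For each fixed $j$, repeating $\mathcal A_j$ decides $3$-SAT in time $2^{\lambda^jn}\mathrm{poly}(n)$. Since $\lambda^j\to0$, this contradicts rETH.
\end{proof}

\section{Proof of Prop.~\ref{prop:reduction}}\label{app:reduction}

\subsection{Parameters and the data distribution}

Choose an integer $b\ge1$ with $b/(4b+14)\ge\alpha$ and $1/(4b+14)\le\eta$. Put $k=(4b+14)(B+6)$, and apply Lem.~\ref{lem:cert} with this $k$.

The symbol $\Pm$ denotes a quantity bounded by $Cm^C$, where $C$ depends only on $k$ and $\tau$. Its value may change from line to line. Let $N=m^c$, where the even integer $c$ is chosen last, so that $N$ dominates the finitely many such quantities below. Set
\begin{equation}\label{eq:scales}
t_1=N^{-b},\quad \beta^2=N^{-b-1},\quad t_2=N^{-b-2},\quad \delta^2=N^{-b-3},\quad M=N^{4b+13},\quad d=N^{4b+14}.
\end{equation}
Then $t_1\le d^{-\alpha}$, $m\le d^\eta$ and $N^{-k}=d^{-B-6}$. Write $r_1=r(t_1)$ and $r_2=r(t_2)$, so that $1/(2t_i)\le r_i\le1/t_i\le d$.

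Suppose $\circuit$ is satisfiable, and fix a satisfying input $z$. Take the following independent random variables:
\begin{itemize}[leftmargin=1em]
\item a \emph{flag} $f\in\{0,1\}$ with $\pp(f=1)=\theta$;
\item \emph{key blocks} $\sigma^1,\dots,\sigma^n$, where $\sigma^i$ is uniform among the vectors in $\{\pm1\}^{k+1}$ whose entries have product $(-1)^{z_i}$;
\item \emph{certificate blocks} $\xi^1,\dots,\xi^M$, each with law $\mu_z$.
\end{itemize}
Let
\[
U=(1;\ \beta\sigma^1,\dots,\beta\sigma^n;\ \delta\xi^1,\dots,\delta\xi^M;\ 0,\dots,0)\in[-1,1]^d,\qquad p=\law(fU).
\]
We split any $y\in\Real^d$ in the same way, as $(y_{\mathrm f};\,y^1,\dots,y^n;\,\bar y^1,\dots,\bar y^M;\,\text{padding})$.

The squared norm $\varrho:=|U|^2=1+n(k+1)\beta^2+MV\delta^2$ is a known constant. Let $K_i$ and $\bar K_z$ be the cumulant generating functions of $\sigma^i$ and $\mu_z$. That of $U$ is
\[
K(y)=y_{\mathrm f}+\sum_{i=1}^nK_i(\beta y^i)+\sum_{j=1}^M\bar K_z(\delta\bar y^j).
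\]
Since $|U|$ is constant, Bayes' rule gives $\ee[X_0\mid Y_r,f]=f\nabla K(Y_r)$ and
\begin{equation}\label{eq:exact}
D^p_r(y)=\psi\big(K(y)-r\varrho/2\big)\,\nabla K(y),\qquad \psi(u):=\frac{\theta e^u}{1-\theta+\theta e^u}.
\end{equation}
The function $\psi$ is $1$-Lipschitz with values in $[0,1]$, and $\nabla K$ takes values in the cube.

\subsection{The score model}

Any $k$ entries of $\sigma^i$ are independent uniform signs. By Lem.~\ref{lem:cert}(iv), the Taylor polynomials of degree $k$ of both $K_i$ and $\bar K_z$ are therefore computable without $z$. Call them $Q$ and $\bar Q$. Define
\begin{align*}
\wh K(y)&=y_{\mathrm f}+\sum_iQ\big(\Pi(\beta y^i)\big)+\sum_j\bar Q\big(\Pi(\delta\bar y^j)\big),\\
\wh g(y)&=\Big(1;\ \big[\beta(\nabla Q)(\Pi(\beta y^i))\big]_{i\le n};\ \big[\delta(\nabla\bar Q)(\Pi(\delta\bar y^j))\big]_{j\le M};\ 0\Big),
\end{align*}
where each coordinate of $\wh g$ is clipped to $[-1,1]$. Let $\chi$ be $0$ on $(-\infty,1/3]$, $1$ on $[2/3,\infty)$, and linear in between.

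{\bf Outside the window ($r\le r_1$).} We imitate \eqref{eq:exact}, and put
\[
D_r(y)=\psi\big(\wh K(y)-r\varrho/2\big)\,\wh g(y).
\]

{\bf Inside the window ($r>r_1$).} We put
\[
D_r(y)=\chi(y_{\mathrm f}/r)\,g_r(y),\qquad g_r(y)=\Big(1;\ \big[\beta\tanh(\beta y^i)\big]_{i\le n};\ \big[\bar g^j_r(y)\big]_{j\le M};\ 0\Big),
\]
where $\tanh$ acts on each coordinate. For $r_1<r\le r_2$, let $\bar g_r^j$ be the $j$-th certificate block of $\wh g$.

For $r>r_2$, the model reads the solution from its own argument. Define $\wh z\in\{0,1\}^n$ by letting $(-1)^{\wh z_i}$ be the product of the signs of the entries of $y^i$. Let $y_{\min}$ be the smallest absolute value of an entry of $y^1,\dots,y^n$. Put
\[
\bar g^j_r(y)=\chi\Big(\frac{y_{\min}}{r\beta}\Big)\,\delta\,(\nabla\bar K_{\wh z})(\delta\bar y^j)\quad\text{if }\circuit(\wh z)=1,\qquad \bar g^j_r(y)=0\quad\text{otherwise}.
\]

The definition of $D$ does not use $z$, and $D$ takes values in the cube. By Lem.~\ref{lem:cert}(iii), $\nabla\bar K_{\wh z}$ is a weighted average over a list of polynomial length. So the score \eqref{eq:denoiser} can be evaluated in polynomial time.

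For fixed $\wh z$, every formula above is built from polynomially many functions with polynomial Lipschitz constants, and the factors in each product are bounded. The constants are uniform in $r$, because $r\ge1$ for $r>r_1$ and $r\beta\ge1$ for $r>r_2$. The cutoff $\chi(y_{\min}/(r\beta))$ vanishes near every point where $\wh z$ changes. Hence the model is regular.

\subsection{The score error: proof of (i)}

Write $Y=Y_r=rfU+\sqrt r\,Z$. If $r\le r_1$, then $\beta^2r\le1/N$, and so $|\beta Y^i|\le N^{-1/2}(\sqrt q+|Z^i|)$. If $r\le r_2$, then $\delta^2r\le1/N$, and so $|\delta\bar Y^j|\le N^{-1/2}(\sqrt q+|\bar Z^j|)$. In these ranges, Lem.~\ref{lem:taylor} shows that each block of $\wh K-K$ and of $\wh g-\nabla K$ has mean square at most $\Pm N^{-k}$. This holds conditionally on either value of $f$.

{\bf Outside the window.} There are at most $d$ blocks, and $|\nabla K|\le\sqrt d$. By \eqref{eq:exact},
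\[
|D_r-D^p_r|\le|\wh g-\nabla K|+\sqrt d\,|\wh K-K|,\qquad\text{so}\qquad \ee|(D_r-D_r^p)(Y)|^2\le\Pm d^3N^{-k}.
\]
Since $r_1\le d$ and $t_1\le a$, we get
\begin{equation}\label{eq:outside}
J_{\ge a}\le J_{\ge t_1}\le\Pm d^4N^{-k}\le d^{-B-1}.
\end{equation}

{\bf Inside the window.} Let $\ee_1$ denote expectation given $f=1$. We have $\chi(Y_{\mathrm f}/r)=f$ unless $|Z_{\mathrm f}|>\sqrt r/3$, which has probability at most $2e^{-r/18}$. Also $D^p_r(Y)=\ee[f\nabla K(Y)\mid Y]$, and the squared diameter of the cube is $4d$. By Jensen's inequality,
\[
\ee|(D_r-D^p_r)(Y)|^2\le\ee|D_r(Y)-f\nabla K(Y)|^2\le\theta\,\ee_1|(g_r-\nabla K)(Y)|^2+8d\,e^{-r/18}.
\]
The integral of the last term over $r>r_1$ is at most $144\,d\,e^{-N/36}$. The vector $g_r-\nabla K$ vanishes on the flag and on the padding. We bound its other blocks in turn.

\begin{itemize}[leftmargin=1em]
\item \emph{Key blocks.} The $i$-th key block of $\nabla K$ is the exact denoiser of $\beta\sigma^i$. The map $y^i\mapsto\beta\tanh(\beta y^i)$ is the exact denoiser of the uniform law on $\{\pm\beta\}^{k+1}$. The KL divergence of the first law from the second is $\ln2$. By \eqref{eq:verdu} and data processing, this block contributes at most $\ln 2$ to $\frac12\int\ee_1|g_r-\nabla K|^2\,\dd r$. The $n$ key blocks together contribute at most $\theta n\ln2$ to $J$.

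\item \emph{Certificate blocks, $r_1<r\le r_2$.} By the blockwise estimate above, they contribute at most $r_2M\,\Pm N^{-k}\le d^{-B-1}$.

\item \emph{Certificate blocks, $r>r_2$.} Suppose that $f=1$, and that all key coordinates of $Z$ are at most $\beta\sqrt r/3$ in absolute value. Then $\wh z=z$ and the cutoff equals $1$, so the error is zero. The opposite event has conditional probability at most $2d\,e^{-\beta^2r/18}$. The contribution is at most
\[
\int_{r_2}^\infty8d^2e^{-\beta^2r/18}\,\dd r\le144\,d^3e^{-N/36}.
\]
\end{itemize}
Adding these bounds to \eqref{eq:outside} gives $J\le\theta n\ln2+d^{-B}$ for large $m$. This proves (i).

\subsection{Detecting forgeries through the noise: proof of (ii)}

Given $x\in\Real^d$, put $v^j=\bar x^j/\delta$ for $j\le M$. The map $\dec$ rounds each $v^j$ to $\{0,1\}^q$. If one of the results is a certificate, it returns the satisfying input from Lem.~\ref{lem:cert}(i). Otherwise it returns $0$. Let $S=\sum_jF(v^j)$. By Lem.~\ref{lem:cert}(ii),
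\begin{equation}\label{eq:sound}
\circuit(\dec(x))\ne1\quad\Longrightarrow\quad S>\gamma M .
\end{equation}

Run the forward process from $X_0=x$. Then $e^{\tau/2}\bar X^j_\tau/\delta=v^j+\varsigma\bar Z^j$, where $\varsigma^2=(e^\tau-1)/\delta^2$ and the $\bar Z^j$ are independent. For large $m$ we have $\varsigma\ge1$. With $\triangle$ the Laplacian on $\Real^q$, define
\[
\wt F=F-\frac{\varsigma^2}{2}\triangle F+\frac{\varsigma^4}{8}\triangle^2F,\qquad G(x')=\sum_{j=1}^M\wt F\big(e^{\tau/2}\bar x'^j/\delta\big),\qquad A=\{G\le\gamma M/4\}.
\]
Since $F$ has degree four, $\wt F=e^{-\varsigma^2\triangle/2}F$. Taylor's formula therefore gives the Hermite expansion
\[
\wt F(v+\varsigma Z)=\sum_{|\mathbf i|\le4}\frac{\varsigma^{|\mathbf i|}}{\mathbf i!}\,\partial^{\mathbf i}F(v)\,\mathrm{He}_{\mathbf i}(Z),
\]
where $\mathbf i$ ranges over multi-indices. This variable has mean $F(v)$ and variance $\sum_{\mathbf i\ne0}\varsigma^{2|\mathbf i|}(\partial^{\mathbf i}F(v))^2/\mathbf i!$. By Lem.~\ref{lem:cert}(ii),
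\[
(\partial^{\mathbf i}F(v))^2\le\Pm\,(1+|v|^2)^{4-|\mathbf i|}\le\Pm\,(1+F(v))^{(4-|\mathbf i|)/2}.
\]
Hence $\ee\,G(X_\tau)=S$. Treating $|\mathbf i|=1$ and $|\mathbf i|\ge2$ separately, we get
\begin{align*}
\mathrm{Var}\,G(X_\tau)&\le\Pm\sum_{j=1}^M\Big(\varsigma^2\big(1+F(v^j)\big)^{3/2}+\varsigma^8\big(1+F(v^j)\big)\Big)\\
&\le\Pm\Big(\varsigma^2(M+S)^{3/2}+\varsigma^8(M+S)\Big)\\
&\le\Pm\,(M+S)^2\Big(\frac{\varsigma^2}{\sqrt M}+\frac{\varsigma^8}{M}\Big)\le\frac{\Pm\,(M+S)^2}{N},
\end{align*}
where the last step uses \eqref{eq:scales}. No bound on $x$ was needed.

A polynomial of degree at most four in Gaussian variables satisfies $\|\cdot\|_{2m}\le(2m-1)^2\|\cdot\|_2$, by hypercontractivity \cite[Ch.~5]{janson}. By Markov's inequality, $G(X_\tau)$ is within $8m^2$ standard deviations of its mean with probability at least $1-4^{-m}$. For $c$ large enough, it follows that for every $x\in\Real^d$,
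\begin{equation}\label{eq:conc}
\pp\Big(|G(X_\tau)-S|\le\frac\gamma4(M+S)\ \Big|\ X_0=x\Big)\ge1-4^{-m}.
\end{equation}

If $x$ is a value of $U$, then $S=0$, and the event in \eqref{eq:conc} implies $X_\tau\in A$. Hence $p_\tau(A)\ge\theta(1-4^{-m})$.

If $\circuit(\dec(x))\ne1$, then $S>\gamma M$ by \eqref{eq:sound}. The event in \eqref{eq:conc} now implies $G(X_\tau)\ge3S/4-\gamma M/4>\gamma M/2$, so $X_\tau\notin A$. Integrating over $x\sim\pi$ gives the bound on $\pi_\tau(A)$. This proves (ii).\qed

\section{Proof of Prop.~\ref{prop:main}, Prop.~\ref{prop:weight}, and a remark on smooth data}

\subsection{Proof of Prop.~\ref{prop:main}}\label{app:main}

Given a circuit $\circuit$, build the model of Prop.~\ref{prop:reduction}, run the sampler on it, and apply $\dec$ to the output. Since the model is regular and $d=m^{O(1)}$, this takes polynomial time. Suppose $\circuit$ is satisfiable, and let $\mathsf{succ}$ be the probability of obtaining a satisfying input. With $\theta'=\theta(1-4^{-m})$, Prop.~\ref{prop:reduction}(ii) gives
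\begin{equation}\label{eq:succ}
p_\tau(A)\ge\theta',\qquad \mathsf{succ}\ge\pi_\tau(A)-4^{-m}.
\end{equation}

(i) Fix a rational $\theta_0$ with $(1-\eta/4)\eps^2\le\theta_0\ln2<\eps^2$, and take $\theta=\theta_0/n$. For large $n$, we have $\theta\le1$, $J\le\eps^2$, $J_{\ge a}\le d^{-B}$ and $\theta'n\ln2\ge(1-\eta/2)\eps^2$.

Suppose the claim fails. Since $d\ge n$, all these instances with large $n$ then satisfy
\[
\mathcal K:=\KL{p_\tau}{\pi_\tau}<(1-\eta)\eps^2\le(1-\eta/2)\,\theta'n\ln2 .
\]
Apply data processing to the indicator of $A$, and use $(1-u)\ln(1-u)\ge-u$. This gives
\[
\mathcal K\ge p_\tau(A)\ln\frac{p_\tau(A)}{e\,\pi_\tau(A)}.
\]
The function $u\mapsto ue^{-\mathcal K/u}$ is increasing, so $\pi_\tau(A)\ge(\theta'/e)\,e^{-\mathcal K/\theta'}$. By \eqref{eq:succ}, for large $n$,
\[
\mathsf{succ}\ge\frac{\theta'}{e}\,2^{-(1-\eta/2)n}-4^{-n}\ge2^{-(1-\eta/3)n}.
\]
Circuits with a bounded number of inputs can be solved by exhaustive search. Lem.~\ref{lem:pp} now contradicts rETH.

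(ii) Take $\theta=1$. For large $m$, we have $J\le m\le d^\eta$ and $J_{\ge a}\le d^{-B}$. If the claim fails, then $\TV(p_\tau,\pi_\tau)<1-d^{-B}$ for all large $m$. By \eqref{eq:succ},
\[
\mathsf{succ}\ge d^{-B}-2\cdot4^{-m}\ge\tfrac12d^{-B}.
\]
Polynomially many repetitions then find a satisfying input with probability at least $1/2$. Hence $\mathsf{NP}=\mathsf{RP}$.\qed

\subsection{Proof of Prop.~\ref{prop:weight}}\label{app:weight}

(i) Take the instances of Prop.~\ref{prop:main}(i) with $\eps=1$, $B=1$ and $\alpha=1/5$. They satisfy $J_w\le w(a)+d^{-1}\sup w$, and the right-hand side tends to $w(0+)$. Therefore $1-\eta\le\Gamma\,w(0+)$ for every $\eta\in(0,1)$.

(ii) Choose $\alpha<1/4$ and $\eta>0$ with $\kappa\alpha-\eta>\alpha'$, and choose $B>\alpha'$. For large $d$, the instances of Prop.~\ref{prop:main}(ii) satisfy
\[
J_w\le Ca^\kappa J+CJ_{\ge a}\le Cd^{-\kappa\alpha+\eta}+Cd^{-B}\le d^{-\alpha'}.
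\]
They also satisfy $\TV(p_\tau,\pi_\tau)\ge1-d^{-B}\ge1-1/d$.\qed

\subsection{Remark on smooth data}\label{app:smooth}

The law $p$ in Appx.~\ref{app:reduction} has finite support. To obtain a density, put $t_0=d^{-B-1}$, replace $p$ by $p_{t_0}$, and replace $s_t$ by $s_{t+t_0}$.

The new data law is a finite mixture of Gaussians with variance less than one, centered in the cube. Its density is therefore at most a constant times $e^{-|x|^2/2}$, as required in \cite[Assumption~3.1]{cao}. The exact score and the model are $\mathrm{poly}(d)$-Lipschitz, uniformly in $t\ge0$.

The shift does not increase $J$ or $J_{\ge a}$, and it does not affect the bound on $\pi_\tau(A)$. Given a point of the cube, the forward laws at times $\tau$ and $\tau+t_0$ differ by $O(t_0\sqrt d)=o(d^{-B})$ in total variation. So \eqref{eq:succ} holds with $\theta'=\theta(1-o(d^{-B}))$. The proofs in Appx.~\ref{app:main} and Appx.~\ref{app:weight} then give the same lower bounds for these smooth data.

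\end{document}
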